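# LAGRANGE MULTIPLIERS FOR ELLIPTIC BOTTLENECK PROBLEMS WITH SMALL DIFFUSION AND MAXWELL'S EQUAL AREA RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of the Neumann problem for $-\varepsilon^2\Delta y+d(x,y)=u$ is studied under the constraints $0\le u\le\min\{e,c+\gamma y\}$. The domain is of class $C^2$, $d$ is strongly monotone with $d(x,0)=0$, and $c,\gamma,e$ are positive and continuous. The problem with $\varepsilon=0$ is assumed to satisfy the Mangasarian–Fromovitz condition. It is shown that the Lagrange multipliers obey an $L^\infty$-estimate, uniform in small $\varepsilon$ and in the objective, if and only if the function $\min\{e,c+\gamma y\}-d(x,y)$ satisfies Maxwell's equal area rule at no point $x$. For a class of bistable data, a fixed linear objective is given whose multipliers concentrate on the set where the rule holds.

**Key words.** Optimal control, semilinear elliptic equation, mixed control-state constraint, regular Lagrange multiplier, singular perturbation, equal area rule.

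**AMS subject classifications.** 49K20, 49K40, 35B25, 35B53

## 1. Introduction

For $\varepsilon>0$, let $(P_\varepsilon)$ denote the problem

$$\min J(y,u):=\int_\Omega\psi(x,y(x),u(x))\,dx\tag{1.1}$$

with the state equation

$$-\varepsilon^2\Delta y+d(x,y)=u\ \text{ in }\Omega,\qquad\partial_\nu y=0\ \text{ on }\Gamma,\tag{1.2}$$

and the bottleneck constraints

$$0\le u\le c+\gamma y,\qquad u\le e\qquad\text{a.e. in }\Omega.\tag{1.3}$$

Unlike pure state constraints, the constraints (1.3) have bounded functions as Lagrange multipliers. Rösch and Tröltzsch [12] proved this under a regularity condition on the optimal solution. They raise an $L^1$-bound to an $L^\infty$-bound by the smoothing property of the state equation, which is lost as $\varepsilon\downarrow0$. For $\varepsilon=0$, however, the problem splits into scalar programs, one for each $x$. Their multipliers are bounded under the Mangasarian–Fromovitz condition. We ask whether this condition keeps the multipliers of $(P_\varepsilon)$ bounded as $\varepsilon\downarrow0$.

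It does not, and the obstruction can be described exactly. Put

$$g(x,s)=\min\{e(x),c(x)+\gamma(x)s\},\qquad f(x,s)=g(x,s)-d(x,s).$$

Assuming the Mangasarian–Fromovitz condition for $\varepsilon=0$, we prove that a uniform estimate holds if and only if no two zeros of any $f(x,\cdot)$ are related by Maxwell's equal area rule (Corollary 6.4). In that case, for small $\varepsilon$, every local solution for every objective has bounded multipliers, with no condition imposed on the solution itself. The criterion involves integrals of $f$ across infeasible values of the state, so it cannot be read off from the gradients of the active constraints.

Regular multipliers for mixed constraints were obtained for parabolic equations in [2], [5], and for linear-quadratic elliptic problems in [14]. The result of [12] was extended to nonlinear constraints in [13], under a linearized Slater condition and assumptions on the almost active sets. Continuity of multipliers is studied in [11]. All these papers concern a fixed differential operator. We know of no earlier result on the limit $\varepsilon\downarrow0$ for (1.3).

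For equations without control, the equal area rule is the classical condition for interior transition layers, see Fife and Greenlee [7]. The passage from small diffusion to stable solutions in $\mathbb R^N$ follows Dancer [6]. The Liouville theorem that we need is due to Liu, Wang, Wei and Wu [10] for $C^1$ nonlinearities. Our $f$ has a kink, so we prove a suitable version in Section 4. The link with control theory is that a large multiplier forces the upper bound to be active and, at the same time, makes the state a stable solution of $-\varepsilon^2\Delta y=f(x,y)$ in the limit.

Sufficiency of the criterion is proved in Section 5 and necessity in Section 6. The objectives used in Section 6 depend on $\varepsilon$. In Section 7 we show, for a class of bistable data, that concentration also occurs for a fixed linear objective.

**Assumptions.** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with $C^2$-boundary $\Gamma$. The functions $c,\gamma,e$ are continuous and positive on $\bar\Omega$. The functions $d$ and $d_y$ are continuous on $\bar\Omega\times\mathbb R$, with $d(x,0)=0$ and $d_y\ge\alpha>0$. The integrand $\psi$ is measurable in $x$ and differentiable in $(y,u)$. On bounded sets of $(y,u)$, the functions $d_y,\psi,\psi_y,\psi_u$ are bounded and Lipschitz, uniformly in $x$.

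We write $(v,w)=\int_\Omega vw\,dx$ and $M=\max e/\alpha$. Local solutions are understood in $L^\infty(\Omega)$. We fix $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$.

## 2. Lagrange multipliers for fixed diffusion

The control-to-state mapping $G:L^N(\Omega)\to C(\bar\Omega)$ is Fréchet differentiable [12, Theorem 3.1]. It preserves order, and $0\le u\le e$ implies $0\le G(u)\le M$. A control is feasible if and only if $0\le u\le g(\cdot,G(u))$. Hence the maximum of two feasible controls is feasible, and every feasible state satisfies

$$-\varepsilon^2\Delta y\le f(x,y).\tag{2.1}$$

Let $\bar u$ be feasible, with state $\bar y$. The operator $S=G'(\bar u)$ is the Neumann solution operator of $-\varepsilon^2\Delta+d_y(\cdot,\bar y)$. It is symmetric and nonnegative, and $\|Sv\|_\infty\le\|v\|_\infty/\alpha$. The reduced gradient of $J$ at $\bar u$ is

$$a=S\psi_y(\cdot,\bar y,\bar u)+\psi_u(\cdot,\bar y,\bar u).$$

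For fixed $\psi$, it is bounded independently of $\varepsilon$ and $\bar u$.

**Definition 2.1.** A *multiplier* for $\bar u$ is a triple of nonnegative functions $\mu_i\in L^\infty(\Omega)$ with

$$a-\mu_1+\mu_2+\mu_3=S(\gamma\mu_2),\qquad\mu_1\bar u=\mu_2(\bar u-c-\gamma\bar y)=\mu_3(\bar u-e)=0.$$

This is the optimality system of [12, Theorem 6.4]. Let $\Theta(x,s)$ be $\{1\}$, $[0,1]$ or $\{0\}$ according as $c(x)+\gamma(x)s$ is less than, equal to or greater than $e(x)$. Since $g(\cdot,\bar y)>0$, the lower bound is never active together with an upper bound. Setting $q=S(\gamma\mu_2)$, we see that the multipliers are exactly the triples

$$\mu_1=(a-q)^+,\qquad\mu_2=\theta(q-a)^+,\qquad\mu_3=(1-\theta)(q-a)^+,\tag{2.2}$$

where $q$ is bounded, $\theta(x)\in\Theta(x,\bar y(x))$ is measurable, and

$$-\varepsilon^2\Delta q+d_y(x,\bar y)q=\gamma\theta(q-a)^+,\qquad\partial_\nu q=0,\tag{2.3}$$

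$$\bar u=g(\cdot,\bar y)\ \text{ a.e. on }\{q>a\},\qquad\bar u=0\ \text{ a.e. on }\{q<a\}.\tag{2.4}$$

Every such $q$ is continuous and nonnegative.

**Lemma 2.2.** *If a local solution $\bar u$ has no multiplier, then (2.3)–(2.4), with $a$ replaced by $0$, has a solution with $q>0$ in $\Omega$. In particular, $\bar u=g(\cdot,\bar y)$ a.e.*

*Proof.* Since $g(x,\cdot)$ is concave, the set

$$K=\{(u,z)\in L^\infty(\Omega)\times C(\bar\Omega):0\le u\le g(\cdot,\bar y+z)\}$$

is convex. It contains $(\bar u,0)$. Suppose that some $(u,z)\in K$ satisfies $(a,u-\bar u)<0$ and $z<S(u-\bar u)$ on $\bar\Omega$. For small $t>0$, the control $u_t=\bar u+t(u-\bar u)$ then satisfies

$$0\le u_t\le g(\cdot,\bar y+tz)\le g(\cdot,G(u_t))$$

and has a smaller objective value than $\bar u$. So there is no such pair.

Separation in $\mathbb R\times C(\bar\Omega)$ yields $\lambda\in\{0,1\}$ and a measure $\sigma\ge0$ on $\bar\Omega$, not both zero, such that

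$$\int z\,d\sigma\ge(q-\lambda a,u-\bar u)\qquad\forall(u,z)\in K.\tag{2.5}$$

Here $q\in L^{N/(N-1)}(\Omega)$ is defined by $(q,h)=\int Sh\,d\sigma$. Taking $z=0$ gives (2.4) with $\lambda a$ in place of $a$.

Put $\rho=(q-\lambda a)^+$. In (2.5), insert $tz$ with small $t>0$, and let $u=g(\cdot,\bar y+tz)$ on $\{\rho>0\}$ and $u=0$ elsewhere. This gives

$$t\int z\,d\sigma\ge\big(\rho,\,g(\cdot,\bar y+tz)-g(\cdot,\bar y)\big).$$

Divide by $t$ and let $t\downarrow0$, once for $z\ge0$ and once for $z\le0$. We obtain

$$\gamma\rho\min\Theta(\cdot,\bar y)\,dx\le\sigma\le\gamma\rho\max\Theta(\cdot,\bar y)\,dx.$$

Thus $\sigma=\gamma\theta\rho\,dx$ with $\theta\in\Theta(\cdot,\bar y)$, and $q=S(\gamma\theta(q-\lambda a)^+)$. As $S$ maps $L^p$ to $W^{2,p}$ for $1<p<\infty$, bootstrapping as in [12] shows that $q$ is bounded.

If $\lambda=1$, we have found a multiplier. Hence $\lambda=0$ and $\sigma\ne0$, and the strong maximum principle gives $q>0$. $\square$

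## 3. The limit problem and the equal area rule

For $\varepsilon=0$, the constraints reduce to $y\ge0$ and $f(x,y)\ge0$. Define

$$\partial f(x,s)=\gamma(x)\Theta(x,s)-d_y(x,s).$$

The Mangasarian–Fromovitz condition holds at all feasible points of all the scalar programs if and only if

$$0\notin\partial f(x,m)\quad\text{whenever }x\in\bar\Omega,\ m\ge0,\ f(x,m)=0.\tag{3.1}$$

**From now on, (3.1) is assumed.** By a zero of $f$ we always mean a nonnegative one. Near a zero, the elements of $\partial f$ have one sign and stay away from $0$. We call the zero *stable* if this sign is negative and *unstable* otherwise. Since $f(x,0)>0$ and $f(x,s)<0$ for $s>M$, the zeros form finitely many disjoint continuous branches over $\bar\Omega$.

**Definition 3.1.** The *Maxwell set* $\Sigma$ consists of all $x\in\bar\Omega$ for which $f(x,\cdot)$ has zeros $m<m'$ with

$$\int_m^{m'}f(x,s)\,ds=0,\qquad\int_m^tf(x,s)\,ds<0\quad\text{for }m<t<m'.\tag{3.2}$$

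**Example 3.2.** Take the saturating absorption $d(s)=s+6s/(1+|s|)$, let $c=\gamma=2$, and let $e$ be constant. For $s\ge0$,

$$f(s)=\min\Big\{e-d(s),\ \frac{(s-1)(s-2)}{1+s}\Big\}.$$

Condition (3.1) holds for every $e\ne6$. For $e<6$ there is one zero. For $e>6$ the zeros are $1$, $2$ and $d^{-1}(e)$. The integral of $f$ between the outer zeros increases strictly with $e$, from a negative value to $+\infty$. Hence $\Sigma$ is nonempty for exactly one value $e^*>6$. Numerically, $e^*\approx7.01$.

The regularity condition of [12] requires $c+\gamma\bar y-\gamma S\bar u>0$. For $e>6$, this expression equals $-6/5$ at the feasible pair $\bar y=2$, $\bar u=6$. Theorem 5.2 below also covers such points.

## 4. Rescaling and a Liouville theorem

Let $\varepsilon_n\to0$ and $x_n\to x_0$ in $\bar\Omega$, and introduce the variable $\xi=(x-x_n)/\varepsilon_n$. Along a subsequence, the rescaled domains converge to $\mathbb R^N$ or to a half-space.

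Suppose that $\partial_\nu v_n=0$, and that $v_n$ and $\Delta_\xi v_n$ are uniformly bounded on bounded sets of $\xi$. The local $W^{2,p}$-estimates [1], [8] hold with constants independent of $n$. Hence a subsequence of $v_n$ converges locally in $C^1$, and the Laplacians converge locally weakly\*. In the case of a half-space, we extend the limit and its equation to $\mathbb R^N$ by even reflection. We call the result a *blow-up limit*. The same estimates give

$$\varepsilon\|\nabla y\|_\infty\le C\quad\text{for all feasible states and all }\varepsilon\le1.\tag{4.1}$$

We write $f_0,g_0,d_0$ for the functions frozen at $x_0$, and we use the following facts.

- If $w_n\to w$ locally uniformly, and $V_n\in\partial f(x_n+\varepsilon_n\xi,w_n)$ converges weakly\* to $V$, then $V\in\partial f_0(w)$ a.e. This follows from the definition of $\Theta$.
- Let $v$ and $\hat d\ge\alpha$ be bounded, with $-\Delta v+\hat dv\ge0$ in $\mathbb R^N$. Then $v>0$ or $v\equiv0$.
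- If $V$ is bounded and $-\Delta-V$ has a supersolution that is positive on a closed ball, then this operator satisfies the comparison principle on that ball.

Choose $\tau>0$ such that $|V|\ge\tau^2$ for all $V\in\partial f_0(m)$ and all zeros $m$ of $f_0$. Put $k(\xi)=\exp(-\tau|\xi|)$.

**Lemma 4.1.** *Let $m$ be a zero of $f_0$, and let $V(\xi)\in\partial f_0(m)$ a.e. Then $-\Delta\phi=V\phi$ has no positive solution in $\mathbb R^N$ with $\int k\phi^2<\infty$.*

*Proof.* Let $\eta$ be Lipschitz with compact support. If $V\ge\tau^2$, testing with $\eta^2/\phi$ gives $\tau^2\int\eta^2\le\int|\nabla\eta|^2$. This is false for $\eta=\zeta(\cdot/R)$ with large $R$.

If $V\le-\tau^2$, testing with $\eta^2\phi$ gives $\tau^2\int\eta^2\phi^2\le\int|\nabla\eta|^2\phi^2$. With $\eta=(\sqrt k-1/j)^+$ and $j\to\infty$, we find $\int k\phi^2\le\frac14\int k\phi^2$, a contradiction. $\square$

For $C^1$ nonlinearities, the next result is contained in [10, Theorem 1.4]. As there, the idea is that a stable solution is almost one-dimensional in most places. We express this by the quotient $\nabla w/\phi$ of Berestycki, Caffarelli and Nirenberg [4].

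**Lemma 4.2.** *Let $w$ be a nonconstant solution of $-\Delta w=f_0(w)$ in $\mathbb R^N$ with $0\le w\le M$. Suppose that $-\Delta\phi=V\phi$ has a positive solution for some measurable $V\in\partial f_0(w)$. Then $x_0\in\Sigma$.*

*Proof.* (i) *A weighted inequality:* The gradient $v=\nabla w$ is bounded. It vanishes a.e. on the level set of $w$ that corresponds to the kink of $f_0$. Therefore $-\Delta v=Vv$, and $\operatorname{div}(\phi^2\nabla(v_i/\phi))=0$ for each $i$.

Put $E=\phi^2|\nabla(v/\phi)|^2$. Testing with $\eta^2v_i/\phi$ yields $\int\eta^2E\le4\int|\nabla\eta|^2|v|^2$. Taking $\eta=(\exp(-\delta|\xi|/2)-1/j)^+$ and $j\to\infty$, we get

$$\int k_\delta E\le\delta^2\int k_\delta|v|^2,\qquad k_\delta(\xi):=\exp(-\delta|\xi|).$$

(ii) *Choice of a centre:* For $0<\delta\le\tau/2$ we have $k*k_\delta\le Ck_\delta$ and $k_\delta\le C\chi_{B_1}*k_\delta$, with $C$ independent of $\delta$. By Fubini's theorem, with a larger $C$,

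$$\int k_\delta\,\big[k*(\delta^{-2}E+|v|^2)\big]<C\int k_\delta\,\big[\chi_{B_1}*|v|^2\big].$$

Hence there is a point $\xi_\delta$ with

$$\int k(\xi-\xi_\delta)\,(\delta^{-2}E+|v|^2)\,d\xi<Ct_\delta^2,\qquad t_\delta:=\|v\|_{L^2(B_1(\xi_\delta))}.\tag{4.2}$$

(iii) *Passage to the limit:* Move $\xi_\delta$ to the origin, divide $v$ by $t_\delta$, and divide $\phi$ by $\phi(\xi_\delta)$. By (4.2), Harnack's inequality and interior estimates, the resulting functions converge locally in $C^1$ along a sequence $\delta\to0$. Call the limits $\tilde w$, $\tilde v$ and $\tilde\phi>0$. We may assume $t_\delta\to t\ge0$. Then

$$\nabla\tilde w=t\tilde v,\qquad\|\tilde v\|_{L^2(B_1)}=1,\qquad\int k|\tilde v|^2\le C,$$

and $-\Delta\tilde\phi=\tilde V\tilde\phi$ with $\tilde V\in\partial f_0(\tilde w)$. Moreover, (4.2) gives $\nabla(\tilde v/\tilde\phi)=0$. So $\tilde v=\tilde\phi\,\mathbf n$ with a constant vector $\mathbf n\ne0$.

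If $t=0$, then $\tilde w$ is a constant zero of $f_0$, and $\tilde\phi$ contradicts Lemma 4.1. Thus $t>0$, and $\tilde w=h(\mathbf n\cdot\xi/|\mathbf n|)$ with $h'>0$ and $-h''=f_0(h)$. The limits $m<m'$ of $h$ are zeros of $f_0$, and $h'$ tends to zero at both ends. The identity $\frac12h'^2=-\int_m^hf_0$ now gives (3.2). $\square$

## 5. Uniform boundedness of the multipliers

For $z\in\bar\Omega$ and $\kappa>0$, let $\eta_z(x)=\exp(-\kappa|x-z|/\varepsilon)$.

**Lemma 5.1.** *If $\Sigma=\emptyset$, there are $C,\kappa,\varepsilon_0>0$ such that*

$$\|\eta_zq\|_\infty\le C\|\eta_za\|_\infty$$

*for all $\varepsilon\le\varepsilon_0$, all $z\in\bar\Omega$, all feasible $\bar u$, all $a\in L^\infty(\Omega)$, and all solutions of (2.3)–(2.4).*

*Proof.* Otherwise there is, for each $n$, a counterexample with $C=n$, $\kappa=1/n$ and $\varepsilon_n\le1/n$. Let $x_n$ maximize $\eta_{z_n}q_n$. The system is positively homogeneous in $(q,a)$, so we may assume $q_n(x_n)=1$. In the rescaled variable,

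$$0\le q_n\le\exp(|\xi|/n),\qquad|a_n|\le n^{-1}\exp(|\xi|/n).$$

Pass to blow-up limits $w$ of $\bar y_n$ and $\phi$ of $q_n$, with $x_n\to x_0$. Then $(q_n-a_n)^+\to\phi$ locally uniformly, and (2.3) becomes

$$-\Delta\phi=V\phi,\qquad V\in\partial f_0(w),\qquad0\le\phi\le1=\phi(0).$$

The strong maximum principle gives $\phi>0$. On each compact subset of the limit domain we therefore have $q_n>a_n$ for large $n$. By (2.4), the upper bound is active there. Hence $-\Delta w=f_0(w)$ in $\mathbb R^N$.

Since $x_0\notin\Sigma$, Lemma 4.2 shows that $w$ is constant. Now $\phi$ contradicts Lemma 4.1. $\square$

**Theorem 5.2.** *Let (3.1) hold and let $\Sigma=\emptyset$. There are $C,\kappa,\varepsilon_0>0$, depending only on $\Omega,c,\gamma,e,d$, with the following property. For all $\varepsilon\le\varepsilon_0$ and all $\psi$, every local solution of $(P_\varepsilon)$ has a multiplier. Each of its multipliers satisfies, for $i=1,2,3$ and almost all $x$,*

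$$\mu_i(x)\le C\operatorname*{ess\,sup}_{x'\in\Omega}\ \exp\Big(-\frac{\kappa|x-x'|}{\varepsilon}\Big)|a(x')|\ \le\ C\|a\|_\infty.\tag{5.1}$$

*Proof.* For $a=0$, Lemma 5.1 gives $q=0$. Hence a multiplier exists by Lemma 2.2. By (2.2), we have $\mu_i\le q+|a|$. Lemma 5.1 gives $q(x)\le C\|\eta_xa\|_\infty$, and $|a(x)|\le\|\eta_xa\|_\infty$ holds at every Lebesgue point of $a$. $\square$

Thus the size of the multipliers at $x$ is governed by the reduced gradient at distances of order $\varepsilon$ from $x$. For exponential localization in linear-quadratic control problems, see [9].

*Remark.* For data independent of $x$, condition (3.1) is necessary for the conclusion. Suppose it fails at $m$, and take $\psi=0$, $\bar y=m$ and $\theta=d_y(m)/\gamma$. Then every positive constant $q$ solves (2.3)–(2.4).

## 6. Necessity of the area condition

Let $x_0\in\Sigma$, with zeros $m<m'$ as in (3.2). Both zeros are stable. The equation $w'=(-2\int_m^wf_0)^{1/2}$ defines a *layer* $w:\mathbb R\to(m,m')$ with

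$$-w''=f_0(w),\qquad w'>0,\qquad w(-\infty)=m,\qquad w(\infty)=m'.$$

By (3.1), $w'$ is comparable to the distance of $w$ from $\{m,m'\}$. Hence $|w''|\le Lw'$ for some $L>0$.

Above its kink, $f_0$ is strictly decreasing. Since $m'>m$ is another zero, $m$ lies strictly below the kink. So $g_0$ is strictly increasing near $m$.

We regard $w$ as the function $w(\xi_1)$ on $\mathbb R^N$. Our first step is to insert this layer into feasible states.

**Lemma 6.1.** *Every sequence $\varepsilon_n\to0$ has a subsequence for which there are points $x_n\to x_0$ with $\operatorname{dist}(x_n,\Gamma)/\varepsilon_n\to\infty$, and feasible pairs $(y_n,u_n)$, such that $y_n\to w$ and $u_n\to g_0(w)$ locally uniformly in $\xi$.*

*Proof.* (i) *A spherical layer:* Fix $0<b<1/L$. Put $\ell(\xi)=(b^2+|\xi|^2)^{1/2}$ and $W=w(\ell-R)$. Then

$$\Delta W+f_0(W)=w'\Delta\ell-w''\,\frac{b^2}{\ell^2},\qquad\frac{N-1}{\ell}\le\Delta\ell\le\frac N\ell.$$

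Since $N\ge2$ and $\ell\ge b$, it follows that

$$0<\Delta W+f_0(W)\le(N+1)\,\frac{w'(\ell-R)}{\ell}.\tag{6.1}$$

The right-hand side tends to zero uniformly as $R\to\infty$. Hence $-\Delta W+d_0(W)\ge g_0(m)/2$ for large $R$. For such $R$ and all sufficiently small $\delta>0$,

$$\inf_{\mathbb R^N}\big(\Delta W+f_0(W-\delta)\big)>0,\qquad\inf_{\mathbb R^N}\big(-\Delta W+d_0(W-\delta)\big)>0.\tag{6.2}$$

To check the first inequality, note that $W$ is close to the stable zero $m'$ outside a compact set. There, $f_0(W-\delta)-f_0(W)$ exceeds a positive multiple of $\delta$. On the compact set, use (6.1) and continuity.

(ii) *Extension to $\Omega$:* Let $m'(x)$ be the branch of zeros through $(x_0,m')$. For small $\delta$, both $m'(x)-\delta$ and $f(x,m'(x)-\delta)$ are positive on $\bar\Omega$. Functions with bounded Laplacian and zero normal derivative are dense in $C(\bar\Omega)$ and include the constants. So there is such a function $\hat y$ with

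$$\hat y>0,\qquad f(\cdot,\hat y)>0\quad\text{on }\bar\Omega,\qquad\hat y(x_0)=m'-\delta.$$

Choose $z_\varepsilon\in\Omega$ with $z_\varepsilon\to x_0$ and $\operatorname{dist}(z_\varepsilon,\Gamma)\ge3\sqrt\varepsilon$. Define

$$y_\varepsilon(x)=\hat y(x)+\zeta\Big(\frac{x-z_\varepsilon}{\sqrt\varepsilon}\Big)\Big[W\Big(\frac{x-z_\varepsilon}{\varepsilon}\Big)-m'\Big],$$

and let $u_\varepsilon$ be given by (1.2). Up to errors that tend to zero uniformly, $(y_\varepsilon,\varepsilon^2\Delta y_\varepsilon)$ equals $(W-\delta,\Delta W)$ on $B_{\sqrt\varepsilon}(z_\varepsilon)$ and $(\hat y,0)$ elsewhere. By (6.2) and the choice of $\hat y$, the pair $(y_\varepsilon,u_\varepsilon)$ is feasible for all small $\varepsilon$.

(iii) *Diagonal sequence:* Rescale about $z_\varepsilon+\varepsilon(R,0,\dots,0)$. As $R\to\infty$, we have $\ell(\xi+(R,0,\dots,0))-R\to\xi_1$ locally uniformly. Let first $\varepsilon\to0$, then $\delta\to0$, then $R\to\infty$. In view of (6.1), a diagonal sequence has the required properties. $\square$

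Next we make the upper bound exactly active on a large ball.

**Lemma 6.2.** *In the situation of Lemma 6.1, let $B$ be a fixed ball in the variable $\xi$. For large $n$ there are feasible pairs $(\bar y_n,\bar u_n)$ such that $\bar u_n=g(\cdot,\bar y_n)$ on $B$ and $\bar y_n\to w$ uniformly on $\bar B$.*

*Proof.* Let $G_n$ be the control-to-state mapping for $\varepsilon_n$, and define

$$T_nu=\chi_B\,g(\cdot,G_n(u))+(1-\chi_B)u_n.$$

This operator preserves order, and $u_n\le T_nu_n$. Its iterates, started at $u_n$, increase to a fixed point $\bar u_n\le e$. This control is feasible and attains the upper bound on $B$. Also $\bar y_n\ge y_n$.

For $\delta>0$, put $w_\delta=w(\xi_1+\delta)$ and $u_n^\delta=\chi_Bg(\cdot,w_\delta)+(1-\chi_B)u_n$. For large $n$ we have $y_n<w_\delta$ on $\bar B$, and so $u_n\le u_n^\delta$. Every blow-up limit $Y$ of $G_n(u_n^\delta)$ satisfies

$$-\Delta Y+d_0(Y)=\chi_Bg_0(w_\delta)+(1-\chi_B)g_0(w)\le g_0(w_\delta)=-\Delta w_\delta+d_0(w_\delta).$$

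The inequality is strict for very negative $\xi_1$. Hence $Y<w_\delta$ everywhere.

Consequently, for large $n$, we have $G_n(u_n^\delta)<w_\delta$ on $\bar B$, and thus $T_nu_n^\delta\le u_n^\delta$. All iterates stay below $u_n^\delta$, so $y_n\le\bar y_n<w_\delta$ on $\bar B$. Since $\delta$ is arbitrary, the claim follows. $\square$

**Theorem 6.3.** *Let (3.1) hold, let $\Sigma\ne\emptyset$, and let $C>0$. For every sufficiently small $\varepsilon$ there is an integrand*

$$\psi(x,y,u)=a(x)u+\Lambda\,(y-y_d(x))^2$$

*for which $(P_\varepsilon)$ has a unique global solution. Its reduced gradient is $a$, it has multipliers, and all of them satisfy $\|\mu_2\|_\infty>C\|a\|_\infty$.*

*Proof.* Suppose the assertion fails along a sequence $\varepsilon_n\to0$. Fix $r\ge1$, and apply Lemmas 6.1 and 6.2 with $B=B_{3r}$. Let $S_n=G_n'(\bar u_n)$.

(i) *A small gradient:* Choose a measurable $\theta_n\in\Theta(\cdot,\bar y_n)$, and put

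$$\rho=\zeta(\xi/r)\,w'(\xi_1),\qquad q_n=S_n(\gamma\theta_n\rho),\qquad a_n=q_n-\rho.$$

Then $(q_n,\theta_n)$ solves (2.3)–(2.4) for $\bar u_n$ and $a_n$.

The function $V_0=f_0'(w)$ is defined outside at most one hyperplane. Off this hyperplane, all selections of $\Theta(\cdot,\bar y_n)$ have the same pointwise limit in $B$. In particular, $V_n:=\gamma\theta_n-d_y(\cdot,\bar y_n)\to V_0$ a.e. in $B$. In the variable $\xi$,

$$(-\Delta+d_y(\cdot,\bar y_n))\,a_n=(V_n-V_0)\rho+(\Delta\rho+V_0\rho).$$

Since $-\Delta w'=V_0w'$, the last bracket contains only terms with derivatives of $\zeta(\xi/r)$. It is $O(1/r)$ uniformly.

The function $S_n((V_n-V_0)\rho)$ attains its largest modulus in $\bar B$. Each of its blow-up limits is a bounded solution of an equation $-\Delta v+\hat dv=0$ with $\hat d\ge\alpha$, and hence vanishes. Therefore

$$\limsup_{n\to\infty}\|a_n\|_\infty\le C_1/r,\tag{6.3}$$

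where $C_1$ does not depend on $r$.

(ii) *Global optimality:* Let $(y,u)$ be feasible and put $z=y-\bar y_n$. The concavity of $g$ and the equation for $q_n$ give

$$(\rho,u-\bar u_n)\le(\gamma\theta_n\rho,z)=(q_n,u-\bar u_n)-\big(q_n,\ d(\cdot,y)-d(\cdot,\bar y_n)-d_y(\cdot,\bar y_n)z\big).$$

Since $\|q_n\|_\infty\le\|\gamma\|_\infty\|w'\|_\infty/\alpha$, we obtain $(a_n,u-\bar u_n)\ge-C_2(z,z)$ with a fixed $C_2$. Take $a=a_n$, $y_d=\bar y_n$ and $\Lambda>C_2$. Then $\bar u_n$ is the unique global solution. Its reduced gradient is $a_n$, and it has a multiplier by (i).

(iii) *All multipliers are large:* By our supposition, there is a solution $(\tilde q_n,\tilde\theta_n)$ of (2.3)–(2.4) whose multiplier satisfies $\|\tilde\mu_2\|_\infty\le C\|a_n\|_\infty$. Then $\tilde\rho_n=\tilde q_n-a_n$ satisfies

$$\|\tilde\rho_n\|_\infty\le C_3\|a_n\|_\infty,\qquad C_3=1+C\|\gamma\|_\infty/\alpha.$$

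Since $\bar u_n>0$ on $B$, condition (2.4) and continuity give $\tilde\rho_n\ge0$ on $\bar B$. The difference $h_n=\tilde q_n-q_n=\tilde\rho_n-\rho$ is therefore nonnegative on $\partial B$. In $B$ it solves

$$-\Delta h_n=\big(\gamma\tilde\theta_n-d_y(\cdot,\bar y_n)\big)h_n+\gamma(\tilde\theta_n-\theta_n)\rho.$$

A blow-up limit $h$ satisfies $-\Delta h=V_0h$ in $B$ and $h\ge0$ on $\partial B$. As $w'$ is a positive solution of this equation, $h\ge0$ in $B$. Evaluating at $\xi=0$ and using (6.3), we find

$$0<w'(0)\le\limsup_{n\to\infty}\tilde\rho_n(0)\le C_3C_1/r.$$

This is false for large $r$. $\square$

Theorems 5.2 and 6.3 together give our main result.

**Corollary 6.4.** *Under (3.1), the following statements are equivalent.*

1. *The Maxwell set $\Sigma$ is empty.*
2. *There are $C,\kappa,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $\psi$, every local solution of $(P_\varepsilon)$ has multipliers, and all of them satisfy (5.1).*
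3. *There are $C>0$ and a sequence $\varepsilon_n\to0$ such that, for all $n$ and all $\psi$, every global solution of $(P_{\varepsilon_n})$ has at least one multiplier with $\|\mu_2\|_\infty\le C\|a\|_\infty$.*

In Example 3.2, statement 2 therefore holds for all $e>0$ except two values. At $e=6$ the pointwise constraint qualification fails. At $e=e^*$ the pointwise constraints are entirely regular.

## 7. An application to output maximization

In this section, let $c,\gamma,e$ be Lipschitz and let $d\in C^1(\bar\Omega\times\mathbb R)$. Suppose that each $f(x,\cdot)$ has exactly three zeros $m_1(x)<m_2(x)<m_3(x)$. Define

$$I(x)=\int_{m_1(x)}^{m_3(x)}f(x,s)\,ds,\qquad\Omega_\pm=\{x\in\Omega:\pm I(x)>0\}.$$

Then $\Sigma=\{I=0\}$. We assume that

$$\Omega_+\ne\emptyset,\qquad\Omega_-\text{ is nonempty and connected},\qquad|\Sigma|=0.\tag{7.1}$$

An instance is Example 3.2 on a small ball about the origin, with $e(x)=e^*+x_1$.

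We need two radial barriers, of a kind familiar from bistable reaction-diffusion equations, cf. [3].

**Lemma 7.1.** *Let $x_0\in\Omega_-$. There are $s\in(m_1(x_0),m_2(x_0))$ and $\delta,R>0$, with $B_{2\delta}(x_0)\subset\Omega_-$, such that the following holds for $\varepsilon<\delta/R$. If a feasible state satisfies $y<s$ on $\bar B_{R\varepsilon}(x')$ for one $x'\in B_\delta(x_0)$, then $y<s$ on $B_\delta(x_0)$.*

*Proof.* Since $I(x_0)<0$, we can choose $s$ slightly above $m_1(x_0)$, and then $\sigma>0$, so that $f_0(s)+3\sigma<0$ and

$$\int_s^t(f_0+3\sigma)<0\qquad\text{for }s<t\le M+1.$$

The solution of $-v''=f_0(v)+3\sigma$, $v(0)=s$, $v'(0)=0$, increases to $M+1$ in a finite time $T$. Extend it by $s$ to negative arguments, and put $Z(\xi)=v(|\xi|-R+T)$. For large $R$ and small $\delta$,

$$-\Delta Z\ge f(x,Z)+\sigma\quad\text{a.e. in }B_R,\ \text{ for all }x\in B_{2\delta}(x_0).$$

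Moreover, $Z\ge Z(0)=s$, and $Z=M+1$ on $\partial B_R$.

Consider the centres $x'\in B_\delta(x_0)$ for which $y<Z((\cdot-x')/\varepsilon)$ on $\bar B_{R\varepsilon}(x')$. They form a nonempty open set. At a limit centre, the two functions could touch only in the interior of the ball. By (2.1), their difference would be strictly superharmonic near such a minimum, which is impossible. So the set is also relatively closed, and it equals $B_\delta(x_0)$. Evaluation at the centres proves the claim. $\square$

**Lemma 7.2.** *Let $x_0\in\Omega$ and $s>0$ satisfy $f_0(s)>0$ and $\int_t^sf_0>0$ for $0\le t<s$. There are $\delta,R>0$ such that, for all $x'\in B_\delta(x_0)$ and $\varepsilon<\delta/R$, some feasible control vanishes outside $B_{R\varepsilon}(x')$ and has a state with $y(x')\ge s$.*

*Proof.* For small $\sigma>0$, the solution of $-v''=f_0(v)-2\sigma$, $v(0)=s$, $v'(0)=0$, decreases to $0$ in a finite time $T$. Define $Z$ from $v$ as before, and regard it as a function of $x=x'+\varepsilon\xi$. For large $R$ and small $\delta$, it satisfies $-\varepsilon^2\Delta Z\le f(x,Z)$ in $B_{R\varepsilon}(x')$ and vanishes on the boundary of this ball.

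Let $u=g(\cdot,Z)$ in the ball and $u=0$ elsewhere. Comparison gives $G(u)\ge Z$ in the ball. Hence $u$ is feasible and $G(u)(x')\ge s$. $\square$

We now maximize the output $y$ outside a ball $D$ and penalize it inside:

$$J(y,u)=\int_\Omega\omega y\,dx,\qquad\omega=\Lambda\ \text{ on }D,\qquad\omega=-1\ \text{ on }\Omega\setminus D.\tag{7.2}$$

Global solutions exist by weak compactness of the feasible set. For $\varepsilon=0$, the optimal state equals $m_3$ on all of $\Omega\setminus D$. Below, $\operatorname{Per}(\Omega_+;O)\in[0,\infty]$ is the perimeter of $\Omega_+$ in the open set $O$.

**Theorem 7.3.** *Under (3.1) and the assumptions of this section, there are a ball $D$ with $\bar D\subset\Omega_-$ and a number $\Lambda>0$, both independent of $\varepsilon$, such that every family of global solutions for (7.2) has the following properties.*

(a) *As $\varepsilon\downarrow0$, the states $\bar y_\varepsilon$ converge locally uniformly to $m_3$ in $\Omega_+$ and to $m_1$ in $\Omega_-\setminus\bar D$.*

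(b) *Multipliers exist for every $\varepsilon$. Each point of $\Omega\cap\partial\Omega_+\cap\partial\Omega_-$ is the centre of a ball $U$ such that, with some $\kappa>0$ and for every choice of multipliers,*

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon\,\|\mu_{2,\varepsilon}\|_{L^\infty(U)}>0,\tag{7.3}$$

$$\liminf_{\varepsilon\downarrow0}\int_O\mu_{2,\varepsilon}\,dx\ge\kappa\operatorname{Per}(\Omega_+;O)\qquad\text{for all open }O\subset U.\tag{7.4}$$

*Proof.* (i) *Choice of $D$ and $\Lambda$:* Apply Lemma 7.1 at some $x^*\in\Omega_-$, and let $D=B_\delta(x^*)$. Comparison with the control $u=0$ gives

$$\int_D\bar y_\varepsilon\,dx\le M|\Omega|/\Lambda.\tag{7.5}$$

Suppose that every ball $\bar B_{R\varepsilon}(x')$ with $x'\in D$ contains a point where $\bar y_\varepsilon\ge s$. Pack $D$ with disjoint balls of radius $(R+1)\varepsilon$ and use (4.1). This bounds the integral in (7.5) from below by a positive number independent of $\Lambda$ and of small $\varepsilon$. For large $\Lambda$ this is impossible. Lemma 7.1 then yields $\bar y_\varepsilon<s$ on $D$ for small $\varepsilon$.

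Next, let $s_0>0$ be a constant with $d(\cdot,s_0)\le\min\{c,e\}$. If $\bar u_\varepsilon=g(\cdot,\bar y_\varepsilon)$ a.e., then $\bar y_\varepsilon\ge s_0$. This too contradicts (7.5) for large $\Lambda$. We fix such a $\Lambda$. Multipliers then exist by Lemma 2.2.

(ii) *Upper bound for the states:* The function

$$y^*(x)=\limsup_{\varepsilon\downarrow0,\ x'\to x}\bar y_\varepsilon(x')$$

is upper semicontinuous. For $x\in\Omega$, take a blow-up limit $w$ along a sequence that realizes $y^*(x)$. It has the maximum $w(0)=y^*(x)$ and satisfies $-\Delta w\le f(x,w)$. Hence $f(x,y^*(x))\ge0$. Thus $y^*\le m_3$, and $y^*(x)$ never lies in $(m_1(x),m_2(x))$.

It follows that

$$A=\{x\in\Omega_-:y^*(x)\le m_1(x)\}=\{x\in\Omega_-:y^*(x)<m_2(x)\}$$

is open. It contains $x^*$ by (i). Let $x_0\in\bar A\cap\Omega_-$, and take the numbers $s,\delta,R$ of Lemma 7.1 at $x_0$. There is $x'\in A\cap B_\delta(x_0)$ with $m_1(x')<s$. For small $\varepsilon$ we have $\bar y_\varepsilon<s$ on $\bar B_{R\varepsilon}(x')$. The lemma gives $y^*(x_0)\le s$, so $x_0\in A$. Since $\Omega_-$ is connected, $A=\Omega_-$.

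(iii) *Lower bound for the states:* Let $K\subset\Omega\setminus\bar D$ be compact, and let $\bar\alpha$ be the maximum of $d_y$ on $\bar\Omega\times[0,M]$. For small $\varepsilon$ and every measurable $\hat d$ with $\alpha\le\hat d\le\bar\alpha$, the solution of

$$-\varepsilon^2\Delta P+\hat dP=\omega,\qquad\partial_\nu P=0\tag{7.6}$$

is negative on $K$. Otherwise a blow-up limit would be a bounded solution of an equation $-\Delta P+\hat dP=-1$ in $\mathbb R^N$ with $P(0)\ge0$, contrary to the maximum principle.

Let $v$ be a feasible control that vanishes outside $K$, and put $u=\max\{\bar u_\varepsilon,v\}$. Take for $\hat d$ the mean value of $d_y$ between the states of $\bar u_\varepsilon$ and $u$. Passing from $\bar u_\varepsilon$ to $u$ changes the objective by $(P,u-\bar u_\varepsilon)$. Optimality therefore forces $\bar u_\varepsilon\ge v$.

Lemma 7.2 applies at every $x_0$ with $0<s<m_1(x_0)$. For $x_0\in\Omega_+$, it also applies with all $s<m_3(x_0)$ close to $m_3(x_0)$. Hence the lower limit of $\bar y_\varepsilon(x')$, as $\varepsilon\downarrow0$ and $x'\to x_0$, is at least $m_1(x_0)$ for $x_0\in\Omega\setminus\bar D$, and at least $m_3(x_0)$ for $x_0\in\Omega_+$. Together with (ii), this proves (a).

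(iv) *The multiplier dominates the gradient of the state:* Let $x_0\in\Omega\cap\partial\Omega_+\cap\partial\Omega_-$. Choose $r>0$ and constants $s_1,s_2$ such that $K=\bar B_{3r}(x_0)\subset\Omega\setminus\bar D$ and $m_1<s_1<s_2<m_2$ on $K$. Put $U=B_r(x_0)$. We take $\varepsilon$ small and omit it as an index.

The gradient $a=S\omega$ solves an equation of the form (7.6), so $\rho=q-a>0$ on $K$. By (2.3)–(2.4), in the interior of $K$,

$$-\varepsilon^2\Delta\bar y=f(x,\bar y),\qquad\mathcal L\rho=1,\qquad\mathcal L:=-\varepsilon^2\Delta+d_y(\cdot,\bar y)-\gamma\theta.$$

The gradients of $e$ and $c+\gamma\bar y$ agree a.e. on the set where these functions agree. Differentiating the first equation therefore gives

$$\mathcal L\,\partial_i\bar y=\theta(\partial_ic+\bar y\,\partial_i\gamma)+(1-\theta)\,\partial_ie-d_{x_i}(\cdot,\bar y).$$

The right-hand side is bounded independently of $\varepsilon$. Rescaled interior estimates give $\varepsilon|\nabla\bar y|+\varepsilon^2|\nabla^2\bar y|\le C$ on $B_{2r}(x_0)$. With $\zeta_r=\zeta((\cdot-x_0)/r)$, it follows that

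$$|\mathcal L(\zeta_r\partial_i\bar y)|\le C=C\,\mathcal L\rho,$$

where $C$ is independent of $\varepsilon$ and of the multiplier. Since $\rho$ is a positive supersolution, comparison yields $|\partial_i\bar y|\le C\rho$ on $U$.

The zero $m_2$ is unstable, so $\Theta(x,s)=\{1\}$ for $s\le m_2(x)$. Hence $\mu_2=\rho$ where $\bar y<s_2$. For the truncated state $\tilde y=\min\{\max\{\bar y,s_1\},s_2\}$, we conclude that

$$|\nabla\tilde y|\le C\mu_2\qquad\text{a.e. in }U.\tag{7.7}$$

(v) *Concentration:* By (a) and $|\Sigma|=0$, the functions $\tilde y_\varepsilon$ converge to $s_1+(s_2-s_1)\chi_{\Omega_+}$ in $L^1(U)$. Lower semicontinuity of the total variation and (7.7) give (7.4).

By (a) and continuity, there are points $x_\varepsilon\in B_{r/2}(x_0)$ with $\bar y_\varepsilon(x_\varepsilon)=(s_1+s_2)/2$. If (7.3) failed, then by (7.7) some blow-up limit about these points would be the constant $(s_1+s_2)/2$. This constant would be a zero of $f(x,\cdot)$ for some $x\in K$, contrary to the choice of $s_1$ and $s_2$. $\square$

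*Remark.* Since $\Omega$ is connected, (7.1) implies that points as in (b) exist. At such a point $\operatorname{Per}(\Omega_+;U)>0$, and this perimeter is carried by the null set $\Sigma$. By (7.4), the multipliers are not even equi-integrable. Although each of them is a bounded function, a positive amount of their mass collects on the Maxwell set. We have proved only lower bounds for this mass and have not identified its limit.
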